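# Decentralized Stabilization of Stochastically Switched Linear Systems with Private Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear plant that switches according to a finite Markov chain and is operated by several controllers. Each controller sees only its own output and its own component of the mode. We determine when arbitrary nonlinear strategies can stabilize the plant in mean square, without assuming a nested information structure. Suppose that, uniformly over mode paths, the plant is jointly observable and its input-output channels connect the controllers strongly. Then stabilizability is equivalent to the finiteness of a convex problem, and it implies exponential stabilizability in the presence of noise. If the plant is also uniformly jointly reachable, an explicit linear matrix inequality (LMI) is necessary and sufficient. We then consider networks of plants on an arbitrary directed graph, with independent i.i.d. local modes, local state measurements and no communication. Under a nonvanishing condition that holds for almost all system matrices, we obtain a necessary and sufficient LMI of polynomial size. The stabilizing strategies signal through the plant and cannot in general be replaced by linear ones.

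## I. Introduction

Power grids, vehicle formations and building systems consist of coupled units whose operating conditions change at random. A change is usually noticed first by the local controller, while its effects spread through the whole system. The most basic design question is whether the controllers can keep such a system stable.

Two special cases have classical answers. For one controller that sees the state and the mode, mean-square stabilizability is an LMI [1]. For several controllers and no switching, it is governed by fixed modes [2], and time-varying feedback removes these when the plant is controllable, observable and strongly connected [3], [4]. With several controllers and private modes, actions carry information as well as control effort, which in general destroys convexity [5]. Designs that use only local modes have therefore relied on sufficient conditions [6].

Exact results are available for particular information structures. These include full state feedback with temporally independent parameters [7] and partially nested [8] sharing of the modes [9]. Asghari, Ouyang and Nayyar [10] solved a finite-horizon problem with a global plant, a local plant, i.i.d. modes and a lossy uplink. The same architecture has been studied with multiplicative noise [11], and its critical drop probabilities are known for unswitched plants [12]. In [10] the local plant does not affect the global one, and the local controller knows everything that the global controller knows.

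Here we consider plants with feedback coupling, in which no controller needs to have access to the information of another. Our results are as follows.

1. For uniformly observable and strongly connected plants, the system matrices determine fixed partitions of the mode paths that describe what each controller can learn by signaling. Stabilization is equivalent to a convex problem on these partitions (Theorem 1).
2. If the plant is also uniformly reachable, the convex problem reduces to a finite LMI (Theorem 2). Output feedback, correlated Markov modes, and additional lossy links with or without acknowledgments are all allowed.
3. For generic networks with independent i.i.d. local modes and local state measurements, the exact condition is an LMI of polynomial size, although the number of joint modes is exponential. The graph is arbitrary and reachability is not required (Theorem 3).

To our knowledge, no necessary and sufficient condition was previously known in these settings. The closest results are those of [3], [4], which have no switching, and that of Xue and Guo [13], which concerns one controller that sees the state and must infer a distinguishable hidden mode.

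Several ingredients come from earlier work. Relaying measurements through a plant appears in [3], [4]; see [14] for recent work on implicit communication in LQG control. Hiding messages in small perturbations of actions goes back to [15], [16]. We also use the prescriptions of the common information approach [17], the mode-indexed actions of [10], the decomposition by source and age of [18], and the treatment of random gains as feedback noise, as in [19]. The new difficulty is that private modes create fresh uncertainty at every step, so signaling delays affect stability. All controllers must signal simultaneously and without losing a step, through channels whose gains they do not know, while the state is unknown and measurements are noisy.

### A. Notation

Subscripts index time and superscripts index controllers. We write $X_{s:t}$ for $(X_s,\dots,X_t)$. The Euclidean norm and its induced matrix norm are both $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The semidefinite order is $\succeq$, and $Z^+$ is the pseudoinverse. The letter $c$ denotes a positive constant that may change from line to line.

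### B. Organization

Section II gives the model. Section III presents the equivalent convex problem, and Section IV reduces it to an LMI. Section V treats networks and Section VI concludes. Proofs are collected in the Appendices.

## II. System Model and Problem Formulation

There are $N$ controllers. The mode $M_t=(M^1_t,\dots,M^N_t)$ is a Markov chain on a finite set $\mathcal M$ with transition probabilities $p(a,b)$. Its components may be dependent and may overlap. The state $X_t\in\mathbb R^n$ and the outputs satisfy

$$
X_{t+1}=A(M_t)X_t+\sum_{j=1}^N B^j(M_t)U^j_t+W_t,\qquad Y^i_t=C^i(M_t)X_t+V^i_t. \tag{1}
$$

A strategy is a collection of Borel maps

$$
U^i_t=\lambda^i_t(Y^i_{0:t},M^i_{0:t}). \tag{2}
$$

The initial state and the noises have finite second moments. They may be arbitrarily dependent, provided that they do not anticipate the mode:

$$
\mathbb P(M_{t+1}=b\mid X_0,M_{0:t},W_{0:t-1},V_{0:t})=p(M_t,b).
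$$

We write $\mathbb E_a$ for expectation when $M_0=a$.

**Definition 1.** The system is *stabilizable* if some strategy achieves $\sum_t\mathbb E_a|X_t|^2<\infty$ in the absence of noise, for every deterministic initial state and every $a$. It is *robustly stabilizable* if there are a strategy and constants $c$ and $0<\rho<1$ such that, for all initial conditions and noises as above,

$$
\|X_t\|+\|U_t\|\le c\rho^t\|X_0\|+c\sum_{s=0}^t\rho^{t-s}\big(\|W_s\|+\|V_s\|\big). \tag{3}
$$

**Problem 1.** Determine whether (1)–(2) is stabilizable and, if so, construct a strategy that satisfies (3).

A *path* is a sequence $m=(m_0,m_1,\dots)$ with $p(m_t,m_{t+1})>0$ for all $t$. Its shift is $\theta^k m=(m_k,m_{k+1},\dots)$. Define

$$
\Phi_m(t,s)=A(m_{t-1})\cdots A(m_s),\qquad G^{ij}_m(t,s)=C^i(m_t)\Phi_m(t,s+1)B^j(m_s),
$$

with $\Phi_m(s,s)=I$. Thus $G^{ij}_m(t,s)$ is the gain from $U^j_s$ to $Y^i_t$ for $s<t$.

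**Assumption 1.**

(a) There is an integer $\ell\ge1$ such that, on every path, the equations $C^i(m_t)\Phi_m(t,0)x=0$ for all $i$ and all $t<\ell$ imply $x=0$.

(b) There are an integer $h\ge1$ and a strongly connected directed graph $\mathcal G$ on the controllers with the following property. For every edge $j\to i$ and every path, $G^{ij}_m(t,0)\ne0$ for some $1\le t\le h$.

We fix an integer $D\ge\max\{1,h\cdot\operatorname{diam}\mathcal G\}$.

**Remark 1.** A lossy link that carries an output of controller $j$ to controller $i$ is represented by a block $\Gamma_tC^j$ in $C^i$, where $\Gamma_t\in\{0,1\}$. The variable $\Gamma_t$ is part of $M^i_t$, and also of $M^j_t$ if receipt is acknowledged. Assumption 1(b) requires some route between the controllers to survive when such links fail. It therefore excludes the triangular plant of [10], whose only upward route can fail for arbitrarily long.

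## III. Equivalent Convex Problem

We first describe what a controller can learn from small, generic perturbations of the actions. Define an equivalence relation $\sim^i_t$ on paths by recursion on $t$. We set $m\sim^i_t m'$ if the following hold:

- **(R1)** $m^i_{0:t}=m'^{\,i}_{0:t}$.
- **(R2)** $G^{ij}_m(s,r)=G^{ij}_{m'}(s,r)$ for all $j$ and all $0\le r<s\le t$.
- **(R3)** Whenever the matrix in (R2) is nonzero, $m\sim^j_r m'$.

In words, a controller knows its own modes and the gains from all past actions to its measurements. It also knows whatever was known to the author of an action that has reached it. The class of $m$ depends only on $m_{0:t}$, and no strategy enters the definition.

A *plan* is a family of vectors $u^i_t(m)$ that are constant on the classes of $\sim^i_t$ and vanish for $t<D$. A plan and an initial state $x_0=x$ generate the trajectory

$$
x_{t+1}(m)=A(m_t)x_t(m)+\sum_jB^j(m_t)u^j_t(m).
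$$

A plan may depend on $x$. The initial wait prevents it from cancelling $x$ before private modes have acted on the state.

**Problem 2 (Equivalent convex problem).** Given $x$, minimize $\sum_a\sum_t\mathbb E_a|x_t(M)|^2$ over all plans.

Plans form a linear space, so this is a least-squares problem.

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

1. *The system is stabilizable.*
2. *Problem 2 has finite value for every $x$.*
3. *The system is robustly stabilizable by a deterministic periodic strategy in which each controller clears its memory once per period.*

*Proof.* Statement 3 implies statement 1 by (3). Appendix B proves that 1 implies 2, and Appendix C proves that 2 implies 3. ∎

Each period of the strategy starts with an exchange of fixed length through the plant. It gives the controllers estimates of the state at the start of the period and an exactly agreed scale. They then execute a plan, adding small perturbations that reveal the classes of $\sim^i_t$. The exchange can enlarge the state by a fixed factor, and the plan runs long enough to compensate.

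Nonlinearity is essential, even though the criterion is convex.

**Example 1.** Let the state be $(Z_t,S_t)\in\mathbb R^2\times\mathbb R$, with

$$
Z_{t+1}=\alpha R_t(Z_t+U^1_t),\qquad S_{t+1}=U^2_t,\qquad Y^1_t=S_t,\qquad Y^2_t=Z_t.
$$

The matrices $R_t$ are independent uniform rotations by multiples of $\pi/2$, seen only by controller 2. The system is robustly stabilizable for every $\alpha>0$. If $\alpha\ge\sqrt2$, no strategy that is linear in the outputs stabilizes it, even with unlimited memory and with gains depending on time and on the local mode history. See Appendix F.

## IV. Stabilizability Condition based on Common Information

Let $\mathcal R_k(m)$ be the span of the columns of $\Phi_m(k,r+1)B^j(m_r)$ over all $j$ and $r<k$.

**Assumption 2.** After increasing $\ell$ if necessary, $\mathcal R_\ell(m)=\mathbb R^n$ on every path.

Modes that are at least $D$ steps old are common information in Problem 2 (Lemma 1 in Appendix A). Under Assumption 2, the remaining information has a finite description. Define $\approx^i_t$ by (R1)–(R3), with $\approx$ in place of $\sim$, together with

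- **(R4)** $C^i(m_s)\Phi_m(s,0)=C^i(m'_s)\Phi_{m'}(s,0)$ for all $s\le t$.

We regard $\approx^i_{D-1}$ as a relation on words of length $D$.

For $a\in\mathcal M$, let $\mathcal W^k_a$ be the set of words of length $k$ that can follow $a$ in a path. When the latest common mode is $a$, a coordinator works with two tables:

- a state table $z$, containing a vector $z(\gamma)\in\mathbb R^n$ for each $\gamma\in\mathcal W_a^{D-1}$;
- a prescription $v$, containing an action $v^i[w]$ for each $i$ and each $\approx^i_{D-1}$-class $[w]$ in $\mathcal W_a^D$.

If the next common mode is $b$, the next state table is $z'=F_{ab}(z,v)$, defined as follows. For $\gamma'\in\mathcal W_b^{D-1}$, write $b\gamma'=\gamma e$, where $e$ is the last letter. Then

$$
z'(\gamma')=A(e)z(\gamma)+\sum_iB^i(e)v^i[b\gamma'].
$$

We identify the linear map $F_{ab}$ with its matrix. Finally, let $\Lambda_ax$ be the uncontrolled table $\gamma\mapsto\Phi_\gamma(D-1,0)x$.

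**Theorem 2.** *Under Assumptions 1 and 2, the system is stabilizable if and only if there are matrices $\Xi_a\succeq0$, indexed by the coordinates of $(z,v)$, whose $z$-blocks $Z_a$ satisfy*

$$
Z_b\succeq\Lambda_b\Lambda_b^\top+\sum_{a:\,p(a,b)>0}p(a,b)F_{ab}\Xi_aF_{ab}^\top\qquad\text{for all }b\in\mathcal M. \tag{4}
$$

*In that case it is robustly stabilizable.*

*Proof.* See Appendix D. ∎

**Remark 2.** The size of (4) is polynomial in the dimensions and in $|\mathcal M|^D$. For almost every choice of unstructured system matrices, both assumptions hold with $D=1$. If $D=1$ and each $C^i$ depends only on $M^i_t$, then $z$ is the state and $v$ lists one action for each local mode.

**Remark 3.** Dividing $A$ and all $B^j$ by $r>0$ leaves the assumptions and partitions unchanged. Applied to the scaled system, (4) decides whether $\sum_t r^{-2t}\mathbb E_a|X_t|^2<\infty$ is achievable. The infimal decay rate over all nonlinear strategies can thus be found by bisection.

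## V. Networks with Local Modes

Now consider $N$ plants on an arbitrary directed graph:

$$
X^i_{t+1}=\sum_jA^{ij}(M^i_t)X^j_t+B^i(M^i_t)U^i_t+W^i_t,\qquad Y^i_t=X^i_t+V^i_t. \tag{5}
$$

Here $A^{ij}=0$ unless $j=i$ or $j\to i$ is an edge. The modes are independent across plants and i.i.d. in time, and each local mode value has positive probability. Strategies have the form (2), so there is no communication. Let $d(j,i)$ be the length of a shortest directed route from $j$ to $i$.

**Assumption 3.** For distinct $i,j$ in the same strongly connected component, $G^{ij}_m(d(j,i)+1,0)\neq0$ on every path.

This gain is the sum, over shortest routes from $j$ to $i$, of the products of the coupling matrices with $B^j$. It is a nonzero polynomial in the matrix entries, and there are finitely many such gains. Hence Assumption 3 holds for almost all system matrices on any given graph.

Fix a strongly connected component with $\kappa$ plants. Let $x$ stack their states. Let $v$ stack one action $v^i(e)$ for each of these plants and each of its local modes $e$. Put $s=(x,v)$ and

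$$
F^i(e)s=\sum_jA^{ij}(e)x^j+B^i(e)v^i(e),\qquad \bar F^i=\mathbb E F^i(M^i_t),
$$

where $j$ ranges over the component. Let $\bar F$ stack the matrices $\bar F^i$, let $J_j$ embed the state of plant $j$ into $x$, and define

$$
\mathcal V_i(\Xi)=\mathbb E\big[(F^i(M^i_t)-\bar F^i)\,\Xi\,(F^i(M^i_t)-\bar F^i)^\top\big].
$$

The unknowns are matrices $\Xi_{j,k}\succeq0$, indexed by the coordinates of $s$, for each plant $j$ and each $0\le k\le\kappa$. The rows and columns of $\Xi_{j,k}$ that belong to plants $i$ with $d(j,i)>k$ are required to be zero. With $Z_{j,k}$ denoting the $x$-block, the constraints are

$$
\begin{aligned}
Z_{j,0}&\succeq J_j\Big[I+\mathcal V_j\Big(\sum_{l,k}\Xi_{l,k}\Big)\Big]J_j^\top,\\
Z_{j,k}&\succeq\bar F\,\Xi_{j,k-1}\bar F^\top\qquad(0<k<\kappa),\\
Z_{j,\kappa}&\succeq\bar F\,(\Xi_{j,\kappa-1}+\Xi_{j,\kappa})\bar F^\top.
\end{aligned} \tag{6}
$$

**Theorem 3.** *Under Assumption 3, the network (5) is stabilizable if and only if (6) is feasible for every strongly connected component. In that case it is robustly stabilizable.*

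*Proof.* See Appendix E. ∎

There are $O(N^2)$ unknown matrices in total. Each has order at most $\sum_i(\dim X^i+|\mathcal M^i|\dim U^i)$, where $\mathcal M^i$ is the set of local modes of plant $i$.

**Example 2.** Consider a directed ring of $N\ge2$ scalar plants,

$$
X^i_{t+1}=M^i_tX^{i-1}_t+U^i_t+W^i_t.
$$

The gains are i.i.d., take finitely many nonzero values, and have mean $\mu$ and variance $\sigma^2$. With private gains, the ring is stabilizable if and only if

$$
\sigma^2\sum_{k=0}^{N-2}\mu^{2k}<1. \tag{7}
$$

If all gains are public, it is always stabilizable, although each controller still measures only its own state. See Appendix F.

## VI. Conclusion

For uniformly observable and strongly connected switched plants, decentralized stabilization with private modes is equivalent to a convex problem. It is decided by a finite LMI under uniform reachability, and by an LMI of polynomial size for generic networks with independent i.i.d. local modes. These results locate the boundary of stabilizability, but the constant in (3) can be very large and we make no claim of optimal cost. Architectures whose only route between two controllers can fail for arbitrarily long are not covered.

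## Appendix A. Preliminary Results

We need a version of the partitions in which signaling starts at time $k$. For $t\ge k$, define $\sim^i_{k,t}$ by (R1)–(R3), restricting $r$ to $r\ge k$ and using $\sim^j_{k,r}$ in (R3). Condition (R1) still covers all times from $0$ to $t$. The case $k=0$ gives $\sim^i_t$.

**Lemma 1.** *Let Assumption 1 hold and let $m\sim^i_{k,t}m'$.*

*(a) If $t\ge k+D$, then $m_{0:t-D}=m'_{0:t-D}$.*

*(b) If $k\le k'\le t$, then $\theta^{k'}m\sim^i_{t-k'}\theta^{k'}m'$.*

*(c) Suppose $K^i_t(m)x$ is a plan for every $x$, and $\xi(m)$ depends only on $m_{0:k'-1}$, where $k\le k'\le t$. Then $K^i_{t-k'}(\theta^{k'}m)\xi(m)$ has the same value on $m$ and $m'$.*

*Proof.* (a) Fix $j$ and take a shortest route $j=j_0\to\dots\to j_e=i$ in $\mathcal G$. Put $r_0=t-D$. Assumption 1(b) gives times $r_0<\dots<r_e\le t$ with $G^{j_{l+1}j_l}_m(r_{l+1},r_l)\ne0$. Applying (R3) backwards along the route, and then (R1), gives $m^j_{0:r_0}=m'^{\,j}_{0:r_0}$.

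(b) Use induction on $t$. Conditions (R1) and (R2) for the shifted paths are among those assumed. Condition (R3) follows from the induction hypothesis.

(c) Both values are zero if $t<k'+D$. Otherwise (a) gives $\xi(m)=\xi(m')$, and (b) shows that the gains agree. ∎

**Lemma 2.** *Suppose $m$ and $m'$ agree before time $k$, and let $t\ge k$. If $\theta^km\approx^i_{t-k}\theta^km'$, then $m\sim^i_tm'$. The converse holds under Assumption 2 when $k\ge\ell$.*

*Proof.* Use induction on $t$, for all controllers at once. The two versions of (R1) are equivalent. Because the paths agree before $k$, (R2) is automatic for $s<k$ and (R3) is automatic for $r<k$. For $r<k\le s$,

$$
G^{ij}_m(s,r)=\big[C^i(m_s)\Phi_m(s,k)\big]\big[\Phi_m(k,r+1)B^j(m_r)\big].
$$

The second factor is common to both paths. So (R4) for the shifted paths implies these instances of (R2), and is equivalent to them when $\mathcal R_k(m)=\mathbb R^n$. For $r\ge k$, the instances of (R2) coincide, and those of (R3) correspond by the induction hypothesis. ∎

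The next two facts are standard.

**Lemma 3.** *(a) If $\Xi=\begin{bmatrix}Z&Y^\top\\Y&*\end{bmatrix}\succeq0$ and $K=YZ^+$, then $\Xi\succeq\begin{bmatrix}I\\K\end{bmatrix}Z\begin{bmatrix}I\\K\end{bmatrix}^\top$.*

*(b) Let $\mathcal L$ be a linear map on tuples of symmetric matrices that preserves positive semidefiniteness. If $Z,Q\succeq0$ and $Z\succeq Q+\mathcal L(Z)$, then $\sum_{t\ge0}\mathcal L^t(Q)\preceq Z$.*

*Proof.* Part (a) is the Schur complement inequality. For (b), iteration gives $Z\succeq\sum_{t<T}\mathcal L^t(Q)+\mathcal L^T(Z)$ for every $T$. ∎

## Appendix B. Proof of Theorem 1: From Strategies to Plans

Let $\lambda$ be a stabilizing strategy. It may learn about the modes from parts of the state that no action can excite, so its actions need not form a plan. We first separate those parts.

Let $\Theta(m)$ be $\Phi_m(L,0)$ followed by the orthogonal projection onto $\mathcal R_L(m)^\perp$. Actions change $X_L$ only within $\mathcal R_L(m)$. Hence $|\Theta(M)x|\le|X_L|$ under $\lambda$ with $X_0=x$ and no noise. Applying this to a basis of $\mathbb R^n$, we can fix $L\ge1$ such that

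$$
\max_a\mathbb E_a|\Theta(M)|^2\le\tfrac14. \tag{8}
$$

For a basis vector $x$, consider a noiseless copy of the system that starts at time $L$ from

$$
x'=\Phi_m(L,0)x-\Theta(m)x\in\mathcal R_L(m).
$$

Apply zero actions before time $L+D$. At that time start $\lambda$ with empty memory and with its clock reset. Call the resulting actions $u^i_t(m)$.

*These actions form a plan.* Write $x'=\sum_j\sum_{r<L}\Phi_m(L,r+1)B^j(m_r)v^j_r$, with the vectors $v^j_r$ depending only on $m_{0:L-1}$. For $s\ge L+D$, the output of the copy at controller $i$ is

$$
\sum_j\sum_{r<L}G^{ij}_m(s,r)v^j_r+\sum_j\sum_{L+D\le r<s}G^{ij}_m(s,r)u^j_r(m).
$$

Let $m\sim^i_tm'$ with $t\ge L+D$, and let $s\le t$. By Lemma 1(a), both paths have the same vectors $v^j_r$, so the first sums agree by (R2). The second sums agree by (R2), (R3) and induction on $t$. By (R1), controller $i$ also sees the same local modes. Therefore $u^i_t(m)=u^i_t(m')$.

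Only finitely many states occur in the copy at time $L+D$, so its trajectory has summable second moments. Extend the construction linearly from the basis. We obtain plans $K^i_t(m)x$ whose trajectories in the original system are

$$
x_t=\chi_t(m)x+\mathbf 1_{\{t\ge L\}}\Phi_m(t,L)\Theta(m)x,\qquad \max_a\sum_t\mathbb E_a|\chi_t(M)|^2<\infty.
$$

Here $\chi_t=\Phi_m(t,0)$ for $t<L$, and for $t\ge L$ its columns are the states of the copies.

We now treat the remainder in the same way. Put $\xi_0=x$ and $\xi_{k+1}=\Theta(\theta^{kL}m)\xi_k$, and use the actions

$$
\sum_{k:\,kL\le t}K^i_{t-kL}(\theta^{kL}m)\xi_k.
$$

They form a plan by Lemma 1(c). By superposition, the trajectory is $\sum_{kL\le t}\chi_{t-kL}(\theta^{kL}m)\xi_k$. The Markov property and (8) give $\|\xi_k\|\le2^{-k}|x|$. The Markov property and Minkowski's inequality then give

$$
\Big(\sum_t\mathbb E_a|x_t|^2\Big)^{1/2}\le c\sum_k2^{-k}|x|<\infty. \qquad\blacksquare
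$$

## Appendix C. Proof of Theorem 1: From Plans to Strategies

Choose a plan of finite cost for each basis vector and extend linearly. This gives plans $K^i_t(m)x$ with trajectories $\Psi_t(m)x$, where

$$
\max_a\mathbb E_a|\Psi_t(M)|^2\to0. \tag{9}
$$

We describe one period, starting at time $0$ from $X_0=x$. Let $\nu$ be the largest norm of a noise vector during the period. Until the last step, all estimates hold for every path and every noise realization. Only finitely many mode words occur in a period, so constants can be chosen uniformly over paths.

For each $j$, choose a vector $e^j$ outside the kernels of the finitely many nonzero matrices $G^{ij}_m(t,0)$ with $t\le h$. A *slot* for an edge $j\to i$ consists of $h+1$ consecutive times. At the first, controller $j$ applies a multiple of $e^j$, called a pulse. All other actions in the slot are zero. The *record* of the slot consists of the outputs of controller $i$ at the remaining $h$ times. By Assumption 1(b), a nonzero pulse contributes a nonzero vector to the record.

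Fix a closed walk in $\mathcal G$ that starts at controller 1 and visits every controller. A *lap* passes a token along this walk. For $N=1$, laps are empty.

### Step 1: Relaying measurements

Apply zero actions for $\ell$ steps, and then perform two laps. At each hop, the holder sends all scalar outputs that it observed before the hop. It uses one slot per scalar, with pulse amplitude $\gamma$ times that scalar. The gain $\gamma$ depends only on the hop.

We choose the gains in order so that the following holds on each path in the absence of noise:

> The outputs of the current holder, together with the first $\ell$ outputs of the controllers not yet visited, are an injective linear function of $x$.

Initially this is Assumption 1(a). At a hop, let $o(x)$ be the vector of scalars sent. The receiver's records are $Px+\gamma Ho(x)$, where $P$ and $H$ do not depend on this $\gamma$. The matrix $H$ is block lower triangular with nonzero column vectors on its diagonal, so it is injective. Replacing $o(x)$ by $Ho(x)$ therefore preserves the property. Injectivity is an open condition, so the same is true of $Ho(x)+Px/\gamma$ for large $\gamma$.

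After one lap, the holder's outputs alone determine $x$. Let the second lap end just before time $L_1$. For every controller we then have

$$
Y^i_{0:L_1-1}=O^i(m)x+O(\nu),
$$

where the matrix $O^i(m)$ is injective and depends only on $m_{0:L_1-1}$. A controller that learns this word can compute

$$
\hat x^i=O^i(m)^+Y^i_{0:L_1-1},\qquad|\hat x^i-x|\le c\nu. \tag{10}
$$

### Step 2: Exchanging discrete messages

There is a constant $\beta>1$ with the following property. Suppose that the state at the start of a slot and all noises in it have norm at most $\beta^{k-1}$, and that the pulse is $\beta^ke^j$. Then

$$
\beta^{k-1/2}<\max_{\text{record}}|Y^i_s|<\beta^{k+1/2},\qquad|\text{state after the slot}|\le\beta^{k+1}. \tag{11}
$$

Indeed, the maximum lies between $g\beta^k-c\beta^{k-1}$ and $c\beta^k$, and the final state is at most $c\beta^k$, with $g,c>0$ independent of $\beta$. So (11) holds for large $\beta$. The receiver recovers the integer $k$ by rounding a logarithm, without knowing the modes.

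A *message* lists the local modes before time $L_1$ of some of the controllers, optionally followed by an index $q\in\{0,\dots,n\}$. Number the messages $0,\dots,Q-1$.

Fix $c_0$ so that $c_0|Y^1_{0:L_1-1}|\ge2(|x|+|X_{L_1}|)$ in the absence of noise. Controller 1 chooses the least multiple $k$ of $Q$ with

$$
\beta^{k-1}\ge c_0|Y^1_{0:L_1-1}|,
$$

and sets $S=\beta^k$. Two further laps follow, with one slot per hop. At hop $r=0,1,\dots$, the holder sends a pulse with exponent

$$
k+2Qr+(\text{message number}).
$$

The receiver finds the message by reducing the exponent modulo $Q$, and then finds $k$. During the first lap, each holder adds its own modes to the list. Controller 1 then computes $\hat x^1$ and chooses $q$ by the rule in Step 3. The second lap distributes the complete list and $q$. Let it end just before time $L$.

Suppose that $x\neq0$ and $\nu\le\delta|x|$, with $\delta$ small. Then $|x|$, $|X_{L_1}|$ and $\nu$ are at most $\beta^{k-1}$. Successive exponents increase by at least two, so (11) applies to every slot by induction. All controllers obtain the same $S$ and $q$, and all obtain estimates satisfying (10).

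Let $x_L(m;x,S,q)$ be the noiseless state at time $L$ when the pulses use scale $S$, the correct mode lists and index $q$. It is linear in $(x,S)$ and depends on the path only through $m_{0:L-1}$. In the regime just described,

$$
|x|\le S\le c_1|x|,\qquad|x_L(m;x,S,q)|\le c_1|x|. \tag{12}
$$

The constant $c_1$ does not depend on the rule for choosing $q$ or on anything constructed below. By (9), we can therefore fix $T\ge1$ such that

$$
c_1^2\max_a\mathbb E_a|\Psi_T(M)|^2\le\tfrac1{16}. \tag{13}
$$

The period has length $L+T$.

### Step 3: Choosing the perturbations

For $L\le t<L+T$, let $[m]^i_t$ be the class of $m$ under $\sim^i_{L,t}$. A *dither* $\omega$ assigns an action vector to each controller, time and class. We will select $n+1$ dithers $\omega_0,\dots,\omega_n$. The *model actions* are

$$
u^i_t(m;x,S,q)=K^i_{t-L}(\theta^Lm)\,x_L(m;x,S,q)+S\,\omega_q\big(i,t,[m]^i_t\big). \tag{14}
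$$

By Lemma 1(c), they depend on $m$ only through $[m]^i_t$. Let $y^i_s(m;x,S,q)$ be the corresponding noiseless outputs.

Call $\pi=(i,t,m,m')$ a *conflict* if $m^i_{0:t}=m'^{\,i}_{0:t}$ but $[m]^i_t\ne[m']^i_t$. Paths are truncated to the period, so there are finitely many conflicts. For each conflict, (R2) or (R3) fails for some $j$ and some $L\le r<s\le t$.

For this $s$, the difference $y^i_s(m)-y^i_s(m')$ depends nontrivially on the dither. To see this, consider the entries belonging to controller $j$ at time $r$:

- If $[m]^j_r=[m']^j_r$, the failure is in (R2). The common entry has the nonzero coefficient $S\big(G^{ij}_m(s,r)-G^{ij}_{m'}(s,r)\big)$.
- If these classes differ, two distinct entries have coefficients $SG^{ij}_m(s,r)$ and $-SG^{ij}_{m'}(s,r)$. At least one is nonzero.

Consequently, some coordinate of the difference equals

$$
S\big(g_{\pi,q}(x/S)+f_\pi(\omega_q)\big), \tag{15}
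$$

where $g_{\pi,q}$ is affine and independent of the dithers, and $f_\pi$ is a nonzero linear functional.

A single dither may make (15) vanish for some $x$. We show that $n+1$ generic dithers never all fail. Fix conflicts $\pi_0,\dots,\pi_n$. The set

$$
\big\{(-g_{\pi_q,q}(z))_{q=0}^n:z\in\mathbb R^n\big\}
$$

is a proper affine subspace of $\mathbb R^{n+1}$. The map $(\omega_q)_q\mapsto(f_{\pi_q}(\omega_q))_q$ is onto $\mathbb R^{n+1}$. Hence the dithers for which all $n+1$ expressions vanish at a common $z$ lie in a proper affine subspace.

Choose the dithers outside the finite union of these subspaces. They can be arbitrarily small, and we take them so small that the second term of (14) contributes at most $S/(4c_1)$ to the state at time $L+T$. By continuity and compactness, there is $\eta>0$ such that

$$
\max_q\min_\pi|g_{\pi,q}(z)+f_\pi(\omega_q)|\ge\eta\qquad\text{for }|z|\le2. \tag{16}
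$$

In Step 2, controller 1 selects a maximizing $q$ at $z=\hat x^1/S$. If there are no conflicts, it selects $q=0$.

### Step 4: Decoding and control

At each time $L\le t<L+T$, controller $i$ considers the paths that agree with its local modes so far. It selects one, $\hat m$, that minimizes

$$
\max_{L\le s\le t}\big|Y^i_s-y^i_s(\hat m;\hat x^i,S,q)\big|, \tag{17}
$$

and applies $u^i_t(\hat m;\hat x^i,S,q)$.

To define the strategy for all data, we break ties in a fixed order and let each controller use its most recently decoded values. A controller applies zero for the rest of the period if it receives a malformed message or would have to take the logarithm of zero. The resulting maps are Borel.

*Small noise.* Let $x\ne0$ and $\nu\le\delta|x|$. We now decrease $\delta$, depending on $T$ and $\eta$. By (10), (12) and (16), expression (15) for the chosen $q$ has magnitude at least $S\eta/2$ for every conflict.

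Suppose that all classes were decoded correctly before time $t$. By (10) and linearity, the actual outputs through time $t$ are within $c\nu$ of the model outputs for the true path and the true $x$. Replacing $x$ by $\hat x^i$ changes every model output by at most $c\nu$. So (17) is at most $2c\nu$ for the true path, and at least $S\eta/2-2c\nu$ for a path in a wrong class. Since $\nu\le\delta S$, decoding at time $t$ is correct for small $\delta$.

By induction, decoding is correct throughout the period. From (12) and (14),

$$
|X_{L+T}|\le\Big(c_1|\Psi_T(\theta^Lm)|+\tfrac14\Big)|x|+c\nu. \tag{18}
$$

*Arbitrary noise.* Whether or not decoding is correct, each controller's scale and estimate are bounded by a constant times its largest output so far. The same is true of its actions. Induction over the period gives

$$
|X_t|+|U_t|\le c\Big(|x|+\sum_{s\le t}(|W_s|+|V_s|)\Big)\qquad(t<L+T), \tag{19}
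$$

and hence $|X_{L+T}|\le c(|x|+\nu)$. If $x=0$ or $\nu>\delta|x|$, this is at most a constant times $\nu$. Thus (18) holds in every case after enlarging $c$.

### Step 5: Stability

Condition on the state and the mode at the start of the period. The Markov property, (13) and (18) give

$$
\|X_{L+T}\|\le\tfrac12\|X_0\|+c\sum_{s<L+T}(\|W_s\|+\|V_s\|).
$$

The same inequality holds in each period. Iterating it, and using (19) within periods, proves (3). ∎

## Appendix D. Proof of Theorem 2

*Necessity.* By Theorem 1, each basis vector $x$ has a plan of finite cost. Fix $a$, put $m_{-1}=a$, and draw $m_0$ from $p(a,\cdot)$. For $t\ge D-1$, define $a_t=m_{t-D}$ and

$$
z_t(\gamma)=x_t(m_{0:t-D}\,\gamma),\qquad v^i_t[w]=u^i_t(m_{0:t-D}\,w).
$$

The prescription is well defined by the first part of Lemma 2. We have

$$
z_{D-1}=\Lambda_ax,\qquad z_{t+1}=F_{a_ta_{t+1}}(z_t,v_t).
$$

The conditional probabilities of the continuations $\gamma$ are bounded below by a positive constant. Hence $\sum_t\mathbb E|z_t|^2<\infty$.

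Project $v_t$ onto the orthogonal complement of the common kernel of the maps $F_{a_tb}(0,\cdot)$ with $p(a_t,b)>0$. This leaves the dynamics unchanged and ensures that

$$
\mathbb E|v_t|^2\le c\,\mathbb E\big(|z_t|^2+|z_{t+1}|^2\big).
$$

Define $\Xi_b$ by summing $\mathbb E\big[\mathbf 1_{\{a_t=b\}}(z_t,v_t)(z_t,v_t)^\top\big]$ over $t\ge D-1$, over $a$, and over the standard basis vectors $x$. The sum converges. By the Markov property, it satisfies (4) with equality.

*Sufficiency.* Obtain a gain $K_a$ from each $\Xi_a$ by Lemma 3(a). Put $\tilde F_{ab}=F_{ab}\begin{bmatrix}I\\K_a\end{bmatrix}$ and

$$
\mathcal L(\Sigma)_b=\sum_ap(a,b)\tilde F_{ab}\Sigma_a\tilde F_{ab}^\top,\qquad Q_b=\Lambda_b\Lambda_b^\top.
$$

Then (4) implies $Z\succeq Q+\mathcal L(Z)$.

Given $x$, apply zero actions before $t_0=\ell+D-1$. With the tables defined as above, $z_{t_0}=\Lambda_{m_{\ell-1}}x_\ell$. From then on use $v_t=K_{a_t}z_t$, and let controller $i$ apply $v^i_t[m_{t-D+1:t}]$. The prescription depends only on $m_{0:t-D}$. By Lemma 1(a) and the converse part of Lemma 2, these actions form a plan.

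The matrices $\mathbb E[\mathbf 1_{\{a_t=b\}}z_tz_t^\top]$ evolve under $\mathcal L$ and are bounded by $cQ$ at time $t_0$. They are summable by Lemma 3(b). Since $x_t$ is an entry of $z_t$, Problem 2 has finite value. Theorem 1 completes the proof. ∎

## Appendix E. Proof of Theorem 3

### Necessity

Fix a stabilizing strategy and a component, and remove the noise. Give the states in the component independent, uniformly random $\pm1$ initial coordinates. Start all other plants at zero. There are finitely many initial conditions, so $\sum_t\mathbb E|X_t|^2<\infty$.

Let $v^i_t(e)$ be the action that controller $i$ would take if its current mode were $e$, projected onto $(\ker B^i(e))^\perp$. Let $x_t$ be the state of the component and $s_t=(x_t,v_t)$. The mode $M^i_t$ is independent of $s_t$ and takes each value with positive probability. Thus (5) gives $\mathbb E|v_t|^2\le c\,\mathbb E(|X_t|^2+|X_{t+1}|^2)$, and so $\sum_t\mathbb E|s_t|^2<\infty$.

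Let $\mathcal O$ be the $\sigma$-field generated by all modes outside the component. A plant that feeds the component from outside cannot be reached from it, so its state is $\mathcal O$-measurable. Inside the component, put

$$
\xi^j_0=X^j_0,\qquad\xi^j_r=M^j_{r-1}\quad(r\ge1).
$$

These variables are mutually independent and independent of $\mathcal O$. Induction on (5) shows that

$$
(x^i_t,v^i_t)\text{ can depend on }\xi^j_r\text{ only if }r+d(j,i)\le t. \tag{20}
$$

Starting from $\mathcal O$, reveal the variables $\xi^j_r$ in order of $r$ and then of $j$. Let $\Delta_{j,r}$ denote the change in conditional expectation when $\xi^j_r$ is revealed. Then

$$
\tilde s_t:=s_t-\mathbb E[s_t\mid\mathcal O]=\sum_j\sum_{r\le t}\Delta_{j,r}s_t,
$$

and distinct terms are uncorrelated. Define $\Xi_{j,k}$ as the sum of $\mathbb E[(\Delta_{j,r}s_t)(\Delta_{j,r}s_t)^\top]$ over all $r\le t$ with $\min(t-r,\kappa)=k$. By (20) and independence, these matrices have the required zero rows and columns. Their sum is $\sum_t\mathbb E\,\tilde s_t\tilde s_t^\top$.

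For $r\le t$, averaging (5) over the modes of the component at time $t$ gives

$$
\Delta_{j,r}x_{t+1}=\bar F\,\Delta_{j,r}s_t.
$$

This proves the last two lines of (6), with equality.

For the first line, $\Delta_{j,0}x_0=J_jX^j_0$ has second moment $J_jJ_j^\top$. Also,

$$
\Delta_{j,t+1}x_{t+1}=J_j\big[(F^j(M^j_t)-\bar F^j)\tilde s_t+o_t\big],
$$

where $o_t$ is a function of $M^j_t$ and $\mathcal O$. Conditionally on $M^j_t$ and $\mathcal O$, the vector $\tilde s_t$ has mean zero. The cross terms therefore vanish, and the second moment is at least $J_j\mathcal V_j(\mathbb E\,\tilde s_t\tilde s_t^\top)J_j^\top$. Summing over $t$ gives the first line of (6).

### Sufficiency

First consider one component in isolation. It satisfies Assumption 1 with $\ell=1$, the complete graph $\mathcal G$, and $h=D=\kappa$. By Assumption 3, (R3) and (R1), the class of a path under $\sim^i_t$ determines

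$$
m^i_{0:t}\quad\text{and}\quad m^j_{0:t-1-d(j,i)}\ \ (j\ne i). \tag{21}
$$

Obtain gains $K_{j,k}$ from $\Xi_{j,k}$ by Lemma 3(a), and put $K_{j,k}=K_{j,\kappa}$ for $k>\kappa$. Their rows for plants at distance greater than $k$ from $j$ are zero.

Apply zero actions before time $D$. Define innovations by

$$
\varepsilon^j_D=x^j_D,\qquad\varepsilon^j_{t+1}=(F^j(m^j_t)-\bar F^j)s_t\quad(t\ge D).
$$

Define the response to each innovation, and the table of actions, by

$$
\zeta_{j,r}(r)=J_j\varepsilon^j_r,\qquad
\zeta_{j,r}(t+1)=\bar F\begin{bmatrix}I\\K_{j,t-r}\end{bmatrix}\zeta_{j,r}(t),\qquad
v_t=\sum_j\sum_{r=D}^tK_{j,t-r}\zeta_{j,r}(t).
$$

Controller $i$ applies $v^i_t(m^i_t)$. By induction, $x_t=\sum_{j,r}\zeta_{j,r}(t)$, and $\zeta_{j,r}(t)$ is supported on the plants within distance $t-r$ of $j$.

The innovation $\varepsilon^j_{t+1}$ involves only $m^j_t$, $v^j_t$, and the states at time $t$ of plant $j$ and its in-neighbors. Induction and the triangle inequality for $d$ now show that $\varepsilon^i_t$, $x^i_t$ and $v^i_t$ depend only on modes $m^j_r$ with $r+1+d(j,i)\le t$. By (21), the actions form a plan.

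From time $D$ onward, the trajectory is linear in $x_D$, with coefficients independent of $x_D$. It therefore suffices to prove summability when $x_D$ is replaced by an independent vector with mean zero and identity covariance. Distinct innovations are then uncorrelated.

Let $\Sigma_{j,k}(t)$ be the sum of the second moments of $\zeta_{j,r}(t)$ over those $r$ with $\min(t-r,\kappa)=k$. Then $\Sigma(D)=Q$, where $Q_{j,0}=J_jJ_j^\top$ and the other entries are zero. Moreover, $\Sigma(t+1)=\mathcal L(\Sigma(t))$. Here $\mathcal L$ is the right-hand side of (6) without its constant term, evaluated at

$$
\Xi_{j,k}=\begin{bmatrix}I\\K_{j,k}\end{bmatrix}\Sigma_{j,k}\begin{bmatrix}I\\K_{j,k}\end{bmatrix}^\top.
$$

By (6) and Lemma 3(a), $Z\succeq Q+\mathcal L(Z)$. Lemma 3(b) gives summability. By Theorem 1, the component is robustly stabilizable.

Finally, use such a strategy in every component and order the components topologically. For each component, regard the terms $A^{ij}(M^i_t)X^j_t$ from earlier components as additional process noise. They do not anticipate its modes, so (3) applies. A convolution of exponentially decaying sequences decays exponentially. Induction along the order gives (3) for the whole network. ∎

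## Appendix F. Proofs for the Examples

*Example 1.* Assumption 1 holds with $\ell=h=D=1$. At time 1, the class of controller 1 determines $R_0$, by Lemma 1(a). So the action $u^1_1=-z_1$, with all other actions zero, is a plan. It brings the state to zero at time 2, and Theorem 1 applies.

Now suppose that controller 1 is linear. It observes no mode, so $U^1_t=\sum_{s\le t}k_{t,s}Y^1_s$ for deterministic vectors $k_{t,s}\in\mathbb R^2$. Take $S_0=0$, $Z_0\ne0$ and no noise. Put $e_t=Z_t+U^1_t$, which depends only on $R_{0:t-1}$. For a unit vector $f$ orthogonal to $k_{t+1,t+1}$,

$$
f^\top e_{t+1}=\alpha f^\top R_te_t+(\text{a function of }R_{0:t-1}).
$$

Given $R_{0:t-1}$, the first term has mean zero and variance $\alpha^2|e_t|^2/2$. Hence $\mathbb E|e_{t+1}|^2\ge(\alpha^2/2)\mathbb E|e_t|^2$. Since $e_0=Z_0$ and $|Z_{t+1}|=\alpha|e_t|$, the strategy fails when $\alpha\ge\sqrt2$. ∎

*Example 2.* Assumption 3 holds because the gains are nonzero. Let $r$ be the left-hand side of (7), and read plant indices modulo $N$.

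Suppose that (6) is feasible, and let $z_j\ge1$ be the $(j,j)$ entry of $Z_{j,0}$. For $k\le N-2$, plant $j+k+1$ has zero rows in $\Xi_{j,k}$. By the second line of (6) and induction, the diagonal entry of $Z_{j,k}$ at plant $j+k$ is at least $\mu^{2k}z_j$. The first line then gives

$$
z_i\ge1+\sigma^2\sum_{k=0}^{N-2}\mu^{2k}z_{i-k-1}.
$$

Summing over $i$ yields $r<1$.

Conversely, let $r<1$. For $k<N$, let $s_{j,k}$ have state $\mu^k$ at plant $j+k$. Set all its other entries to zero, except that $v^j(e)=-e\mu^{N-1}$ when $k=N-1$. Then $\Xi_{j,k}=s_{j,k}s_{j,k}^\top/(1-r)$ and $\Xi_{j,N}=0$ satisfy (6) with equality. Theorem 3 gives (7).

If all gains are public, the actions $u^i_D=-m^i_Dx^{i-1}_D$, with all others zero, form a plan that brings the state to zero. Theorem 1 then gives robust stabilizability. ∎
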